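# The Dimension-Free Matrix–Vector Complexity of the Linear Complementarity Problem and Its Extensions under the Solvability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study linear complementarity problems which satisfy Sun's solvability condition but need not be monotone. Suppose that the matrix has norm at most $L$ and the starting point is within distance $R$ of a solution. We prove that the dimension-free worst-case cost of reaching a projection residual $\varepsilon$ is $\Theta(L^2R^2/\varepsilon^2)$ matrix–vector products. The upper bound is known, and is attained by a projection and contraction method which also solves nonlinear Lipschitz problems. Our lower bound holds for all randomized methods, with transposed products allowed, in a dimension polynomial in $LR/\varepsilon$. It holds on the orthant, from a suitable starting point, and on a box with a symmetric matrix. The latter case shows that the projected gradient method is optimal, in the same sense, for finding stationary points of nonconvex quadratic programs with bounds.

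## 1 Introduction

Let $X=\{x\in R^n \mid l\le x\le u\}$, where infinite bounds are allowed, and let $F$ map $X$ into $R^n$. We seek $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge 0\quad \forall x\in X. \tag{1.1}$$

For $X=R^n_+$ this is the complementarity problem. We call (1.1) *linear* if $F(x)=Dx+c$. Its solution set is denoted by $X^*$, the Euclidean and spectral norms by $\|\cdot\|$, and the projection onto $X$ by $P_X$. If $F$ has Lipschitz constant $L$, we measure accuracy by the projection residual

$$\mathrm{res}(x)=L\,\|x-P_X[x-F(x)/L]\|, \tag{1.2}$$

which vanishes exactly on $X^*$. Given $x^0\in X$ with $\mathrm{dist}(x^0,X^*)\le R$, the task is to find $x$ with $\mathrm{res}(x)\le\varepsilon$. We put $K=LR/\varepsilon$.

**Definition 1.1** [17]. The mapping $F$ satisfies the *solvability condition* over $X$ if $X^*\neq\emptyset$ and

$$F(x)^T(x-x^*)\ge 0\quad \forall x\in X,\ \forall x^*\in X^*. \tag{1.3}$$

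Every solvable pseudomonotone problem has this property. It implies the Minty condition, which asks for (1.3) at only one $x^*$.

He [9] gave a projection and contraction method for monotone linear problems, using products with both $D$ and $D^T$. Sun [17] gave a method for nonlinear problems and proved its convergence under continuity and (1.3) alone. His purpose was a general method which, on linear problems, could compete with methods designed only for them. This raises a question: under (1.3), how much can any method gain from linearity?

For Lipschitz mappings satisfying (1.3), the extragradient method [11] and the projection and contraction methods of [10,16,18] need $O(K^2)$ evaluations; see also [6]. For monotone mappings $O(K)$ evaluations suffice [2], and deterministic methods cannot improve this order even for linear equations [13,21]. The method of [1] is polynomial in $n$ and $\log(1/\varepsilon)$ under the Minty condition, but is not dimension-free.

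There were reasons to expect a gain in the linear case. When $X=R^n$, a linear mapping satisfying (1.3) is monotone. In unconstrained nonconvex minimization, a Lipschitz Hessian already lowers the gradient complexity from $\varepsilon^{-2}$ to about $\varepsilon^{-7/4}$ [4,22]. Moreover, the standard proof of an $\varepsilon^{-2}$ lower bound [5] uses nonlinear threshold functions and a random rotation. A linear mapping has no thresholds, and a box is not invariant under rotations.

**Definition 1.2.** A *product method of width $q$* is given $X,c,x^0,L,R,\varepsilon$. In each round it chooses $q$ vectors $z\in R^n$ and receives $Dz$ and $D^Tz$ for each. Finally it outputs a point of $R^n$. Its choices are arbitrary measurable functions of the data, the earlier answers and a random seed. Answers are exact, and all other computation is free.

Our main aim is to prove that linearity gives no gain in the worst case. Theorem 4.3 shows that under (1.3) every product method needs $\Omega(K^2)$ rounds, in a dimension polynomial in $K$ and $q$. This holds on the orthant from a suitable starting point, and on a box with a symmetric matrix and a unique solution. It follows that with bound constraints, no smoothness assumption on the Hessian yields a dimension-free improvement of the projected gradient method for the residual (1.2).

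As in [5,13], our problems contain a chain which must be followed link by link. We hide the chain in Gaussian matrices, as was done for eigenvector computation in [15]. Other lower bounds for matrix–vector products can be found in [7,14,19]. Two further points are needed here. First, the noise must be stronger than the chain and still leave (1.3) exactly true. We use the fact, familiar from nonnegative principal component analysis [12], that a Gaussian quadratic form is small on sparse vectors. Second, the chain must stay hidden for polynomially many rounds. We prove this by a rounding and counting argument, related to the description-length method of adaptive data analysis [8].

## 2 Basic Preliminaries

**Lemma 2.1** [3]. Let $X$ be a nonempty closed convex set. Then $P_X$ is nonexpansive, and

(i) $(z-P_X z)^T(y-P_Xz)\le0$ for all $z\in R^n$ and $y\in X$;

(ii) for all $x,d\in R^n$, the function $\|P_X(x+\beta d)-x\|/\beta$ is nonincreasing in $\beta>0$.

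**Lemma 2.2** (standard Gaussian tail bounds). If $g\in R^a$ and $G\in R^{a\times a}$ have independent standard normal entries, then each of the events $\|g\|>\sqrt a+t$ and $\|G\|>2\sqrt a+t$ has probability at most $\exp(-t^2/2)$.

**Lemma 2.3** (cf. [15]). Let $W$ have independent $N(0,1/m)$ entries, and suppose that products with $W$ and $W^T$ are requested adaptively. Let $Q$ and $Q'$ be the orthogonal projectors onto the spans of the vectors submitted to $W$ and $W^T$, respectively. Given the history, $(I-Q')W(I-Q)$ has the law of $(I-Q')\tilde W(I-Q)$, where $\tilde W$ is an independent copy of $W$. The same holds jointly for several independent matrices.

**Proof.** Given the history, a new product reveals fixed linear functionals of the part not yet seen. Orthogonal functionals of an isotropic Gaussian vector are independent, so the result follows by induction. □

Throughout the paper $Z$ is an integer exceeding a sufficiently large absolute constant $Z_0$, and

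$$p=Z^{-3},\qquad s=Z^{10},\qquad m=s/p=Z^{13},\qquad M=8Z^7. \tag{2.1}$$

Divide $\{1,\dots,m\}$ into $s$ cells of size $1/p$. Choose one index uniformly from each cell, independently, and let $\xi\in\{0,1\}^m$ be the indicator of the chosen indices. With $\mathbf 1$ denoting a vector of ones, put

$$v=(\xi-p\mathbf 1)/\sqrt s. \tag{2.2}$$

Then $\|v\|^2=1-p$, $v^T\xi=(1-p)\sqrt s$ and $\|v-\xi/\sqrt s\|=\sqrt p$.

**Theorem 2.1.** Let $Y^i=\gamma_iv+g^i$ be finitely many observations. Here the $g^i$ are standard normal vectors, independent of each other and of $\xi$, and the $\gamma_i$ are fixed numbers with $\Gamma=\sum\gamma_i^2\le M/128$. Let $\zeta_1,\dots,\zeta_T$, $T\le Z$, be orthonormal vectors determined by the observations and by independent randomness. Then, with probability at least $1-5m\exp(-Z^3)$,

$$m\sum_{i=1}^T(v^T\zeta_i)^2\le M. \tag{2.3}$$

**Proof.** Let $\bar\xi$ and $\bar v$ be the conditional means of $\xi$ and $v$ given the observations. We first bound $\bar v$. If $\Gamma=0$, then $\bar v=0$. Otherwise put

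$$Y=\Gamma^{-1/2}\sum\gamma_iY^i=\sqrt\Gamma\,v+g,\qquad \beta=\sqrt{\Gamma/s}\le Z^{-3/2}/4,$$

where $g$ is standard normal. Since $\|v\|$ is constant, the conditional law of $\xi$ is proportional to $\exp(\beta Y^T\xi)$. So the cells remain independent, and $\bar\xi_i=p\,\ell_i/\bar\ell$, where $\ell_i=\exp(\beta Y_i)$ and $\bar\ell$ is the mean of these numbers over the cell of $i$.

Except with probability $2m\exp(-Z^3)+\exp(-m/8)$, we have $\|g\|_\infty\le\sqrt{2Z^3}$ and $\|g\|\le\frac32\sqrt m$. Then $\beta\|Y\|_\infty\le\beta^2+\sqrt2/4\le\frac12$ and $\|Y\|^2\le4m$. In each cell $\bar\ell^{\,2}\ge\exp(-1)$, and

$$\sum(\ell_i-\bar\ell)^2\le\sum(\ell_i-1)^2\le\exp(1)\,\beta^2\sum Y_i^2.$$

Summing over the cells gives

$$m\|\bar v\|^2=p^{-1}\|\bar\xi-p\mathbf 1\|^2\le 4\exp(2)\,p\beta^2m\le30\,\Gamma. \tag{2.4}$$

Now condition on the observations and the independent randomness. For a unit vector $\zeta$, the number $\zeta^T(\xi-\bar\xi)$ is a sum of independent centered terms, one for each cell, whose squared ranges add up to at most $4$. By Hoeffding's inequality, its square exceeds $2Z^3$ with probability at most $2\exp(-Z^3)$. Hence, except with probability $2Z\exp(-Z^3)$, we have $m(\zeta_i^T(v-\bar v))^2\le2Z^6$ for every $i$. By (2.4) and Bessel's inequality, the left side of (2.3) is then at most $60\Gamma+4Z^7\le M$. □

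**Remark 2.1.** The factor $30$ in (2.4) does not depend on the density $p$. This will prevent information from being amplified from one round to the next.

## 3 Test Problems and Their Properties

Put $\theta=1/16$ and $\omega=\theta/100$. Fix $\alpha\in(0,1)$ with $2\sqrt\alpha\le\omega/16$ and $2\alpha\ln(3/\alpha)\le\omega^2/1024$. Put $\Lambda=576/(\alpha\omega)$ and $C_0=\Lambda+11$. These are absolute constants. Let $2\le N\le Z$ and $\kappa=\theta/(2000N)$.

We split $y\in R^{Nm}$ into *layers* $y^{(1)},\dots,y^{(N)}\in R^m$. Let $(\xi_j,v_j)$, $1\le j\le N$, be copies of $(\xi,v)$. Let $W_1,\dots,W_{N-1}$ be $m\times m$ matrices with independent $N(0,1/m)$ entries. All these objects are independent. Define the symmetric block tridiagonal matrix $D$ and the vector $c$ by

$$D_{jj}=\frac\theta2I+\frac\Lambda m\mathbf 1\mathbf 1^T,\qquad D_{j+1,j}=D_{j,j+1}^T=A_j:=W_j-\theta v_{j+1}v_j^T, \tag{3.1}$$

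$$c=\kappa\mathbf 1-\theta(\xi_1,0,\dots,0). \tag{3.2}$$

Put $d_j=2$ for $j<N$ and $d_N=1$. Let $B$ be the diagonal matrix whose entries in layer $j$ are $b_i=\theta d_j-\theta/2$.

**Problem I.** $X=[0,1]^{Nm}$ and $F(y)=Dy+c$, with starting point $0$.

**Problem II.** $X=R_+^{4Nm}$, with variable $x=(y,w,\lambda^+,\lambda^-)$ and starting point $(0,\mathbf 1,0,0)$. The mapping is

$$G(x)=(F(y)+\phi,\ \phi,\ -\pi,\ \pi),\qquad \pi=y+w-\mathbf 1,\quad \phi=By+\pi+\lambda^+-\lambda^-. \tag{3.3}$$

For $\tau\in[0,1]^N$ put $y(\tau)=(\tau_1\xi_1,\dots,\tau_N\xi_N)$, and let $y^*=y(\mathbf 1)$. Let $S$ be the support of $y^*$, and $S_j$ its part in layer $j$.

Write $D=D_0+E$, where the symmetric matrix $D_0$ has diagonal blocks $\frac\theta2I$ and subdiagonal blocks $-\theta\xi_{j+1}\xi_j^T/s$. Then

$$F(y)=F_0(y)+Ey+\kappa\mathbf 1,\qquad F_0(y)=D_0y-\theta(\xi_1,0,\dots,0), \tag{3.4}$$

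and $F_0(y^*)=-By^*$. The mapping $F_0$ is the chain: once $y$ is large on $S_j$, it is pushed upward on $S_{j+1}$.

**Lemma 3.1.** With probability at least $1/2$, the following all hold:

(i) $\|D\|\le\Lambda+7$, and the matrix of $G$ has norm at most $C_0$;

(ii) $\|Ey(\tau)\|_\infty\le\kappa/3$ for all $\tau\in[0,1]^N$;

(iii) $r^TEr\ge-\omega\|r\|^2$ for every $r$ which is nonnegative outside $S$.

**Proof.** Write $E=\Lambda J+W+E'$. Here $J$ has diagonal blocks $\mathbf 1\mathbf 1^T/m$, and the symmetric matrices $W$ and $E'$ have subdiagonal blocks $W_j$ and $\theta(\xi_{j+1}\xi_j^T/s-v_{j+1}v_j^T)$. By (2.2), $\|E'\|\le4\theta\sqrt p$.

We require three events for every $j$:

- $\|W_j\|\le3$;
- every submatrix of $W_j$ with at most $\alpha m$ rows and at most $\alpha m$ columns has norm at most $\omega/8$;
- all entries of $W_j\xi_j$ and $W_j^T\xi_{j+1}$, which are $N(0,p)$, have modulus at most $\kappa/12$.

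There are at most $(3/\alpha)^{2\alpha m}$ square submatrices of order $\lfloor\alpha m\rfloor$. By Lemma 2.2, the total failure probability is at most

$$N\exp(-m/2)+N\exp(-\omega^2m/1024)+4Nm\exp(-\kappa^2/(288p)).$$

Since $\kappa^2/p\ge(\theta/2000)^2Z$, this is below $1/2$ for large $Z$. Assume that the events hold.

We have $\|W\|\le6$ and $\|D\|\le\Lambda+7$. The matrix of $G$ with $D$ removed has norm at most $4$. This gives (i).

Each entry of $Ey(\tau)$ has modulus at most $\Lambda p+\kappa/6+4\theta p\le\kappa/3$. This gives (ii).

For (iii), let $z_j\ge0$ be the sum of the entries of $r^{(j)}$ outside $S_j$. Split $r=r'+r''$, where in layer $j$ the vector $r'$ keeps the entries in $S_j$ and those exceeding $2z_j/(\alpha m)$. Each layer of $r'$ has at most $pm+\alpha m/2\le\alpha m$ nonzero entries, and $\|r''\|^2\le\frac2{\alpha m}\sum z_j^2$. Therefore

$$r^TWr=r'^TWr'+r''^TW(r+r')\ge-\frac\omega4\|r\|^2-12\|r\|\,\|r''\|\ge-\frac\omega2\|r\|^2-\frac\Lambda{2m}\sum z_j^2.$$

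Also $(\mathbf 1^Tr^{(j)})^2\ge z_j^2/2-s\|r^{(j)}\|^2$, so

$$\Lambda r^TJr\ge\frac\Lambda{2m}\sum z_j^2-\Lambda p\|r\|^2.$$

Since $\Lambda p+4\theta\sqrt p\le\omega/2$ for large $Z$, (iii) follows. □

For the rest of this section we assume (i)–(iii). Put $\nu=Ey^*+\kappa\mathbf 1$. Then

$$F(y^*)=\nu-By^*,\qquad 2\kappa/3\le\nu_i\le4\kappa/3<b_i. \tag{3.5}$$

Let $\lambda^*$ be the vector equal to $-\nu$ on $S$ and to $0$ elsewhere. One inequality will give the solvability condition for both problems.

**Theorem 3.1.** For all $y,w\ge0$, with $\pi=y+w-\mathbf 1$,

$$\Phi(y,w):=F(y)^T(y-y^*)+(By+\pi+\lambda^*)^T\pi\ \ge\ \frac{\|y-y^*\|^2+\|\pi\|^2}{20000\,N}. \tag{3.6}$$

**Proof.** Put $\eta=y-y^*$. Let $t_j$ be the mean of $\eta$ over $S_j$, let $t_0=0$, and let $V_j=\sum_{i\in S_j}(\eta_i-t_j)^2$. We compare $\Phi$ with

$$\Psi=s\sum_{j=1}^N(t_j-t_{j-1})^2+\sum_{j=1}^NV_j+\sum_{i\in S}y_iw_i+\sum_{i\notin S}y_i^2+\|\pi\|^2.$$

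On $S$ we have $\pi_i=\eta_i+w_i$. Hence, with $\Phi_0=F_0(y)^T\eta+(By+\pi)^T\pi$,

$$\Phi=\Phi_0+\eta^TE\eta+\sum_{i\notin S}\nu_iy_i-\sum_{i\in S}\nu_iw_i. \tag{3.7}$$

*The main term.* From (3.4),

$$F_0(y)^T\eta=-\sum_{i\in S}b_i\eta_i+\frac\theta2\|\eta\|^2-2\theta s\sum_{j<N}t_jt_{j+1}.$$

Use the identities

$$-2\sum_{j<N}t_jt_{j+1}=\sum_j(t_j-t_{j-1})^2-\sum_j d_jt_j^2,\qquad st_j^2=\sum_{i\in S_j}\eta_i^2-V_j.$$

They give

$$\Phi_0=\theta s\sum_j(t_j-t_{j-1})^2+\theta\sum_j d_jV_j+\sum_{i\in S}(b_iy_iw_i+\pi_i^2)+\sum_{i\notin S}\Big(\frac\theta2y_i^2+b_iy_i\pi_i+\pi_i^2\Big).$$

Since $\theta/2\le b_i\le3\theta/2$, each term of the last sum is at least $\frac\theta4y_i^2+\frac12\pi_i^2$. Thus

$$\Phi_0\ge\frac\theta4\Psi. \tag{3.8}$$

*Rounding the layers.* For $i\in S$ we have

$$\mathrm{dist}(y_i,\{0,1\})^2\le4(y_iw_i+\pi_i^2). \tag{3.9}$$

Indeed, if $y_i\ge1$, then $\pi_i\ge y_i-1$. If $y_i<1$, then either $w_i\ge(1-y_i)/2$ or $|\pi_i|\ge(1-y_i)/2$.

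Let $\tau_j$ be a point of $\{0,1\}$ nearest to $1+t_j$, and let $\delta_j=|1+t_j-\tau_j|$. In particular $\tau_0=1$ and $\delta_0=0$. Put $r=y-y(\tau)$ and $h=y(\mathbf 1-\tau)$, so that $\eta=r-h$. For $i\in S_j$ we have $\delta_j\le|\eta_i-t_j|+\mathrm{dist}(y_i,\{0,1\})$. By (3.9),

$$\|r\|^2=\sum_j V_j+s\sum_j\delta_j^2+\sum_{i\notin S}y_i^2\le8\Psi. \tag{3.10}$$

If $h\ne0$, take the first $j$ with $\tau_j=0$. Then $1\le|t_j-t_{j-1}|+\delta_j+\delta_{j-1}$. Squaring and using (3.10), we get

$$s\le27\Psi\quad\text{if }h\ne0. \tag{3.11}$$

Since $\|h\|^2\le Ns$, in either case

$$\|\eta\|^2\le2\|r\|^2+2\|h\|^2\le70N\Psi. \tag{3.12}$$

*The error terms.* We have $\eta^TE\eta=r^TEr-(2r-h)^TEh$. The first term is at least $-8\omega\Psi$, by Lemma 3.1(iii) and (3.10).

The second term vanishes if $h=0$. Otherwise we use $\|Eh\|_\infty\le\kappa/3$. The indices outside $S$ contribute at most $\frac{2\kappa}3\sum_{i\notin S}y_i\le\sum_{i\notin S}\nu_iy_i$ in modulus. By (3.10) and (3.11), those in $S$ contribute at most

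$$\frac\kappa3\big(2\sqrt{Ns}\,\|r\|+Ns\big)\le19\kappa N\Psi.$$

Finally, on $S$ we have $w_i=y_iw_i-\eta_i\pi_i+\eta_i^2\le y_iw_i+\pi_i^2+2\eta_i^2$. So (3.5) and (3.12) give $\sum_{i\in S}\nu_iw_i\le188\kappa N\Psi$.

Combining these estimates with (3.7) and (3.8),

$$\Phi\ge\Big(\frac\theta4-8\omega-207\kappa N\Big)\Psi\ge\frac\Psi{256}.$$

Since $\|\eta\|^2+\|\pi\|^2\le71N\Psi$, this proves (3.6). □

**Theorem 3.2.** Problems I and II satisfy the solvability condition, and each has a solution within distance $\sqrt{3Ns}$ of its starting point. The only solution of Problem I is $y^*$.

**Proof.** By (3.5), $F(y^*)$ is negative on $S$ and positive elsewhere, so $y^*$ solves Problem I. Taking $w=\mathbf 1-y$ in (3.6) gives

$$F(y)^T(y-y^*)\ge\|y-y^*\|^2/(20000N)\quad\forall y\in[0,1]^{Nm}. \tag{3.13}$$

At any solution the left side is nonpositive. So $y^*$ is the only solution, (1.3) holds, and $\|y^*\|^2=Ns$.

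For Problem II, let $T$ be the set of points $(y^*,\mathbf 1-y^*,\lambda^+,\lambda^-)\ge0$ with $\lambda^+-\lambda^-=\lambda^*$. Substitution in (3.3) shows that every $x^*\in T$ is a solution, and that

$$G(x)^T(x-x^*)=\Phi(y,w)\ge0\quad\forall x\ge0.$$

Conversely, if $x$ is a solution, then $\Phi(y,w)\le0$. So $y=y^*$ and $\pi=0$. Complementarity in $y$ on $S$, and in $w$ outside $S$, then forces $\lambda^+-\lambda^-=\lambda^*$. Thus $X^*=T$ and (1.3) holds. The point of $T$ with $\lambda^+=0$ is at squared distance $2Ns+\|\lambda^*\|^2\le3Ns$ from the starting point. □

Denote the unscaled residuals of the two problems by

$$e_I(y)=y-P_{[0,1]^{Nm}}[y-F(y)],\qquad e_{II}(x)=\min\{x,G(x)\}.$$

We do not require $y$ or $x$ to be feasible.

**Theorem 3.3.** If $\|e_I(y)\|\le\theta\sqrt s/(10C_0)$, then $\|y-y^*\|\le\sqrt s/2$. Moreover, $\|e_I(y)\|\le3\|e_{II}(x)\|$ for every $x=(y,w,\lambda^+,\lambda^-)$.

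**Proof.** The point $y'=y-e_I(y)$ lies in the box. Let $a_j$ be its mean over $S_j$, with $a_0=1$ and $a_{N+1}=0$. Put

$$\sigma_j=2(a_{j-1}+a_{j+1}),\qquad\tau_j=\min\{1,\sigma_j\},\qquad r=y'-y(\tau).$$

Lemma 2.1(i) gives $(F(y)-e_I(y))^Tr\le0$. Hence

$$F(y')^Tr\le C_0\|e_I(y)\|\,\|r\|. \tag{3.14}$$

On $S_j$ we have $F_0(y')_i=\frac\theta2(y'_i-\sigma_j)$ and $(y_i'-\sigma_j)(y_i'-\tau_j)\ge(y_i'-\tau_j)^2$. Outside $S$ we have $F_0(y')_i=\frac\theta2r_i$. So $F_0(y')^Tr\ge\frac\theta2\|r\|^2$. By Lemma 3.1,

$$(Ey'+\kappa\mathbf 1)^Tr=r^TEr+(Ey(\tau)+\kappa\mathbf 1)^Tr\ge-\omega\|r\|^2-\frac{4\kappa}3\sqrt{Ns}\,\|r\|.$$

Together with (3.14) this gives $0.49\,\theta\|r\|\le(\theta/10+\theta/1500)\sqrt s$. Hence $\|r\|\le\sqrt s/4$, and $|a_j-\tau_j|\le1/4$ for every $j$.

If $a_{j-1}\ge3/4$, then $\tau_j=1$ and so $a_j\ge3/4$. By induction $y(\tau)=y^*$. Thus $\|y-y^*\|\le\|r\|+\|e_I(y)\|\le\sqrt s/2$.

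For the second assertion, fix a coordinate and omit its index. Let $e_1,\dots,e_4$ be the corresponding entries of $e_{II}(x)$. Since $e_3\le-\pi$ and $e_4\le\pi$, we have $|\pi|\le\max\{|e_3|,|e_4|\}$. The pairs $(y-e_1,\ F+\phi-e_1)$ and $(w-e_2,\ \phi-e_2)$ are nonnegative and complementary. Hence

$$y-e_1=P_{[0,u']}[y-F-e_2],\qquad u'=1+\pi-e_1-e_2\ge0.$$

Comparing with the projection onto $[0,1]$, we obtain $|e_I|\le2|e_1|+2|e_2|+|\pi|$. The Cauchy–Schwarz inequality completes the proof. □

## 4 Algorithms and Complexity Properties

We first record the known upper bound. The following is the form of the projection and contraction method given in [10,16,18], with a fixed step.

**ALGORITHM A**

Given $x^0\in X$, $\gamma\in(0,2)$ and $\beta=1/(2L)$. For $k=0,1,\dots$, while $x^k\notin X^*$:

1. Compute $\bar x^k=P_X[x^k-\beta F(x^k)]$.
2. Compute $g^k=x^k-\bar x^k-\beta[F(x^k)-F(\bar x^k)]$ and $\rho_k=(x^k-\bar x^k)^Tg^k/\|g^k\|^2$.
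3. Set $x^{k+1}=P_X[x^k-\gamma\rho_kg^k]$.

**Theorem 4.1.** Let $F$, linear or not, be $L$-Lipschitz and satisfy (1.3), and let $\mathrm{dist}(x^0,X^*)\le R$. Then at most $36K^2/(\gamma(2-\gamma))$ iterates of ALGORITHM A have $\mathrm{res}(x^k)>\varepsilon$.

**Proof.** Lemma 2.1(i) and (1.3) give $(\bar x^k-x^*)^Tg^k\ge0$. Also $(x^k-\bar x^k)^Tg^k\ge\frac12\|x^k-\bar x^k\|^2$ and $\|g^k\|\le\frac32\|x^k-\bar x^k\|$. Hence

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\gamma(2-\gamma)\|x^k-\bar x^k\|^2/9.$$

By Lemma 2.1(ii), $\mathrm{res}(x^k)\le2L\|x^k-\bar x^k\|$. Summing over $k$ gives the result. □

By Theorem 3.3, a small residual in either test problem requires an approximation of every $\xi_j$. We now show that a product method discovers only one layer in each round.

**Theorem 4.2.** Let $Nq\le Z$. Apply a product method of width $q$ with $t_0\le N-2$ rounds to the random pair $(D,c)$ of (3.1) and (3.2), without conditioning on Lemma 3.1. With probability at least $1-2/Z$, its output $y$ satisfies

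$$\|y^{(j)}-\xi_j\|>\sqrt s/2\quad\text{for all }j\ge t_0+2. \tag{4.1}$$

**Proof.** We regard the output as a vector submitted in round $t_0+1$.

*Step 1. Additional information.* In round $t$, call the layers $j\ge t+1$ *hidden*. We tell the method $\xi_1$ at the start, and $\xi_{t+1}$ and the whole matrix $A_t$ at the end of round $t$.

In each hidden layer, orthonormalize the components of the submitted vectors against each other and against those of earlier rounds. Add further orthonormal vectors if necessary, so that there are exactly $q$ new unit vectors. We call them *probes*. Each layer receives at most $Z$ probes in all.

A probe $\zeta$ of layer $j$ is answered by $A_j\zeta$ if $j<N$, and also by $A_{j-1}^T\zeta$ if layer $j-1$ is hidden. These answers and $A_1,\dots,A_t$ determine all products requested in round $t$.

Call $a=\sqrt m\,v_j^T\zeta$ the *coefficient* of the probe. We shall prove that with probability at least $1-2/Z$,

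$$\text{in every layer, the squares of the coefficients add up to at most }M. \tag{4.2}$$

*Step 2. Independent noise.* Consider another oracle, which also reveals $\xi_{t+1}$ at the end of round $t$. For a probe of layer $j$ and each hidden layer $l=j\pm1$, it returns

$$\theta a\,v_l+g, \tag{4.3}$$

where $g$ is a fresh standard normal vector.

This oracle can simulate the one in Step 1. Let $Q$ and $Q'$ be the current projectors of Lemma 2.3 for $A_j$, and let $\zeta$ be a new probe of layer $j$, so that $Q\zeta=0$. The vector $Q'A_j\zeta$ is already known. Given all the $\xi$'s and the history, Lemma 2.3 shows that $(I-Q')A_j\zeta$ has the law of

$$-(I-Q')(\theta a\,v_{j+1}+g)/\sqrt m.$$

Products with $A_j^T$ are treated in the same way. At the end of round $t$, the unseen part of $A_t$ can be generated from $\xi_t$, $\xi_{t+1}$ and an independent Gaussian matrix.

It therefore suffices to prove (4.2) for the oracle (4.3). We fix the random seeds of the method and of this simulation.

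*Step 3. Rounding.* In (4.3), replace $a$ by the number $\hat a$ obtained by rounding it toward zero to a multiple of $Z^{-2}$. There are at most $2Z^2$ answers. Given the $\xi$'s and the history, the relative entropy between an exact and a rounded answer is at most $\theta^2Z^{-4}/2$. By the chain rule and Pinsker's inequality, rounding changes the probability of any event by at most $1/Z$. It remains to show that (4.2) fails in the rounded run with probability at most $1/Z$.

*Step 4. Counting.* A *list* $\sigma$ assigns a multiple of $Z^{-2}$ to each place in the fixed schedule of probes, so that in each layer the squares add up to at most $M$. There are at most $Z^2$ places, with at most $Z^7$ possible values each. So there are at most $\exp(7Z^2\ln Z)$ lists.

For a fixed list, define the *$\sigma$-run* by using its entries in (4.3) in place of the coefficients. All runs use the same $\xi$'s and the same noise vectors.

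Fix a layer $l$. Its probes are all chosen before $\xi_l$ is revealed. Until then, the $\sigma$-run depends on $\xi_l$ only through observations $\gamma_iv_l+g^i$. The numbers $\gamma_i$ are fixed, being $\theta$ times entries of $\sigma$ from the layers $l\pm1$. Thus

$$\sum\gamma_i^2\le2\theta^2M=M/128,$$

and Theorem 2.1 applies. Hence the true coefficients satisfy (4.2) in *every* $\sigma$-run, except with probability

$$5Nm\exp(7Z^2\ln Z-Z^3)\le1/Z.$$

Outside this exceptional event we prove (4.2) for the rounded run by induction on the rounds. The probes of round $1$ are those of the run with the zero list, so they satisfy the bound. Suppose that the bound holds for the probes of rounds $1,\dots,t$. Their rounded coefficients, followed by zeros, form a list $\sigma$. The $\sigma$-run agrees with the rounded run to the end of round $t$, so it chooses the same probes in round $t+1$. The bound therefore holds with these probes included. This proves (4.2).

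*Step 5. The output.* For $j\ge t_0+2$, the vector $y^{(j)}$ lies in the span of the probes of layer $j$. By (4.2),

$$|v_j^Ty^{(j)}|\le\sqrt{M/m}\,\|y^{(j)}\|.$$

If $\|y^{(j)}-\xi_j\|\le\sqrt s/2$, then $v_j^Ty^{(j)}\ge(\frac12-p)\sqrt s\ge\sqrt s/4$ and $\|y^{(j)}\|\le\frac32\sqrt s$. This would give $M/m\ge1/36$, contrary to (2.1). □

We can now prove the main result.

**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $L,R,\varepsilon>0$ satisfy $K=LR/\varepsilon\ge C$, and let $q\ge1$. Consider either of the cases

(a) $X=[0,\delta]^n$ for a suitable $\delta>0$, $x^0=0$, $D$ is symmetric and the solution is unique;

(b) $X=R^n_+$, with a suitable $x^0\in X$.

In each case there are a dimension $n\le C(qK^2)^{14}$, a fixed choice of $X$ and $x^0$, and a probability distribution on mappings $F(x)=Dx+c$ such that:

(i) every mapping has $\|D\|\le L$, satisfies the solvability condition (1.3), and has $\mathrm{dist}(x^0,X^*)\le R$;

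(ii) every product method of width $q$ with at most $K^2/C$ rounds outputs a point with $\mathrm{res}(x)\le\varepsilon$ with probability at most $1/100$.

**Proof.** Put

$$N=\lfloor\theta^2K^2/(2700\,C_0^4)\rfloor,\qquad Z=\max\{Z_0+1,\,Nq\},\qquad\delta=R/\sqrt{3Ns},$$

where we may assume that $Z_0\ge400$ is an integer. For large $C$ we have $N-2\ge K^2/C$ and $4Nm\le C(qK^2)^{14}$.

Take Problem I in case (a) and Problem II in case (b), conditioned on the event of Lemma 3.1. Let $H$ be its mapping. Multiply its feasible set and starting point by $\delta$, and replace $H$ by

$$x\mapsto(L\delta/C_0)\,H(x/\delta).$$

Assertion (i) follows from Lemma 3.1(i) and Theorem 3.2.

Let $e$ be $e_I$ or $e_{II}$, as appropriate. By Lemma 2.1(ii), $\mathrm{res}(x)\ge L\delta\|e(x/\delta)\|/C_0$. So $\mathrm{res}(x)\le\varepsilon$ implies

$$\|e(x/\delta)\|\le C_0\sqrt{3Ns}/K\le\theta\sqrt s/(30C_0).$$

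By Theorem 3.3, the $y$-part of $x/\delta$ is then within $\sqrt s/2$ of $y^*$. Thus (4.1) fails for $j=N$.

The products of a vector with the matrix of $G$ and with its transpose can both be obtained from one product with the matrix (3.1). So Theorem 4.2 applies in both cases. We conditioned on an event of probability at least $1/2$, so the probability of success is at most $4/Z\le1/100$. □

Theorems 4.1 and 4.3 show that under (1.3), linear and nonlinear Lipschitz problems have the same dimension-free complexity $\Theta(K^2)$.

**Corollary 4.1.** Consider minimizing $f(x)=\frac12x^TDx+c^Tx$ over a box $X$, where $D=D^T$, $\|D\|\le L$ and $f(x^0)-\min_Xf\le\Delta$. Let $L\Delta/\varepsilon^2\ge C^2$. Suppose that a randomized method uses values, gradients and Hessian–vector products, and on every such problem reaches $\mathrm{res}(x)\le\varepsilon$ with probability greater than $1/100$. Then in the worst case it makes more than $L\Delta/(C\varepsilon^2)$ calls. This remains true for problems with a single stationary point and dimension polynomial in $L\Delta/\varepsilon^2$.

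**Proof.** Apply Theorem 4.3(a) with $q=1$ and $R^2=\Delta/L$. Each call can be answered with one product. The unique solution is the global minimizer. Before scaling,

$$f(0)-f(y^*)=-\tfrac12(F(0)+F(y^*))^Ty^*\le Ns.$$

After scaling, this difference is at most $L\delta^2Ns/C_0\le\Delta$. □

**Remark 4.1.** A projected gradient step of length $1/L$ decreases $f$ by at least $\mathrm{res}(x)^2/(2L)$, so the order in Corollary 4.1 is sharp. Since our Hessians are constant, the acceleration of [4] has no dimension-free counterpart with bounds for the residual (1.2). The faster bounds of [20] concern a different, scaled notion of stationarity.

**Remark 4.2.** By (3.13), the problems in case (a) satisfy $F(x)^T(x-x^*)\ge\mu\|x-x^*\|^2$ with $\mu=L/(20000\,C_0N)$. Taking $t_0\le N/2-1$ in Theorem 4.2 shows that $\Omega(L/\mu)$ rounds are needed to divide the distance to the solution by $3$. For a $\mu$-strongly convex quadratic, $O(\sqrt{L/\mu})$ products suffice.

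**Remark 4.3.** In Theorem 4.3, $R$ bounds the distance to a solution, not the diameter of the box. In case (b) the starting point is not the origin. We do not determine the complexity in terms of the diameter, or on the orthant in terms of $\|x^*\|$. The theorem does not restrict methods which read and factor the whole matrix.

**Remark 4.4.** The dimension must grow with $K$, because $n$ products reveal $D$. The constants and the exponent $14$ have not been optimized, and the test problems are too large for numerical experiments.
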